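# Inverse Parametric Linear Programs of Linear Size Need $2n$ Variables in the Worst Case

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that each of the $n$ components of a piecewise affine function of $m$ parameters is a difference of two convex functions with at most $N$ affine pieces. Hempel, Goulart and Lygeros obtain such a function from a parametric linear program with at most $2n$ variables and $2nN$ constraints. Later work reduced the number of variables to $n+1$. We determine what such a reduction costs. For fixed $n,k\ge1$, the worst-case number of constraints needed with $n+k$ variables is asymptotic to $(b+1)(n-k(b-1))N^b$, where $b=\lceil n/k\rceil$, as $N$ and $m/\log N$ tend to infinity. In this regime, for $n\ge 2$, removing just one of the $2n$ variables raises the count from $2nN$ to about $3N^2$. A lower bound of $N^{b-\varepsilon}$ already holds for sufficiently large fixed $m$. These lower bounds are proved for explicit functions and remain valid for convex quadratic costs and nonlinear output maps.**

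## I. Introduction

Consider a parametric linear program (PLP)

$$\hat f(p)=\arg\min_z\ c^\top z\quad\text{s.t.}\quad Fz\le h+Gp, \tag{1}$$

with decision variable $z\in\mathbb R^d$, parameter $p\in\mathbb R^m$ and $M$ inequality constraints. In the extended inverse problem, a continuous piecewise affine (PWA) function $f:\mathbb R^m\to\mathbb R^n$ is given, and one seeks a PLP and a matrix $T$ with $f=T\hat f$.

Hempel, Goulart and Lygeros [1], [2] solved this problem with $d\le 2n$, giving a polyhedral counterpart to a result of Baes, Diehl and Necoara [3]. They write the $i$th component of $f$ as a difference $\gamma_i-\eta_i$ of convex PWA functions, which is always possible [4], and spend one variable on each convex function. The resulting program is separable. If each convex function has at most $N$ pieces, it has at most $2nN$ constraints, so its size is linear in that of the decomposition.

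It is pointed out in [1] that this program need not be the smallest one. Indeed, the convex lifting method of Nguyen, Olaru, Rodriguez-Ayerbe, Hovd and Necoara [5] needs only $n+1$ variables, and by an example in [1] this number cannot be lowered in general. The number of constraints is less well understood. Procedures for simplifying the lifted program are given in [6], where the minimal complexity of an inverse formulation is described as open. We know of no earlier lower bound on the number of constraints in the range $n+1\le d\le 2n$.

Several neighboring questions have been studied. The size of the decomposition $\gamma_i-\eta_i$ is the subject of [7]; here the decomposition is given. Extension complexity [8] measures the size of a linear program with a prescribed projection, and its virtual variant [9], [10] concerns a prescribed difference of two value functions. In our problem only an image of the minimizer is prescribed. The feasible set, the value function and the remaining coordinates of the minimizer are all free.

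In this paper we show that the number $2n$ in [1] is optimal in the worst case for programs of linear size, and we find the asymptotic cost of using fewer variables. The proof is based on factorizations $A=TW$ with $W\ge0$, which are called semi-nonnegative [11]. Each such factorization yields a separable PLP for $A\gamma$, where $\gamma$ is any vector of convex PWA functions. We construct a vector $\gamma$ for which every small program, separable or not, must contain such factorizations in many places. Counting them gives both the exponent and the leading constant.

The hard functions use the neighborliness of cyclic polytopes [12], and the final counting step follows the pattern of sample compression arguments [13]. An exponent $3/2$ is similarly rounded up to $2$ in an additive covering problem studied by Zhelezov [14], whose result we do not use.

*Notation:* We write $[N]=\{1,\dots,N\}$. The $j$th row of $F$ is $F_j$, and $F_B$ consists of the rows indexed by $B$. The *weight* of a vector is its number of nonzero entries. A convex function *with at most $N$ pieces* is a maximum of at most $N$ affine functions. Inequalities between vectors or matrices hold entrywise, and norms are Euclidean.

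## II. The Size of Extended Inverse Programs

**Definition 1 (Generating PLP):** The PLP (1) *generates* $f$ on $\Omega\subseteq\mathbb R^m$ if it has a unique minimizer for every $p\in\Omega$ and $f=T\hat f$ on $\Omega$ for some matrix $T$.

Let $\mathcal D(m,n,N)$ be the class of functions $\mathbb R^m\to\mathbb R^n$ whose components are differences of two convex functions with at most $N$ pieces. Let $M_{n,k}(m,N)$ be the least $M$ such that every member of this class is generated on $\mathbb R^m$ by a PLP with at most $n+k$ variables and at most $M$ constraints.

Our main lower bound holds for a larger class of programs.

**Definition 2 (Convex program of order $\rho$):** Let $E\in\mathbb R^{\rho\times m}$, and let $J:\mathbb R^d\times\mathbb R^\rho\to\mathbb R$ be continuous and convex in its first argument. The program

$$\hat f(p)=\arg\min_z\ J(z,Ep)\quad\text{s.t.}\quad Fz\le h+Gp \tag{2}$$

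*generates* $f$ on $\Omega$ if it has a unique minimizer for every $p\in\Omega$ and $f(p)=\Phi(\hat f(p),Ep)$ on $\Omega$ for some map $\Phi$. No assumption is made on $\Phi$.

A PLP has order $0$. A convex parametric quadratic program, including a cost term bilinear in $z$ and $p$, has order at most $d$. Allowing an output term linear in $p$ adds at most $n$ to the order.

Our main result is the following.

**Theorem 1 (Variables versus constraints):** Fix integers $n,k\ge1$ and put

$$b=\lceil n/k\rceil,\qquad \kappa=(b+1)\bigl(n-k(b-1)\bigr). \tag{3}$$

There is a constant $C=C(n,k)$ such that, for all $m,N\ge C$,

$$\kappa N^{\,b-C/\bar m}\ \le\ M_{n,k}(m,N)\ \le\ \kappa N^b+(n+k)N^{b-1},$$

where $\bar m=\min\{m,N^{1/(2b+2)}\}$.

The lower bound holds for an explicit member of $\mathcal D(m,n,N)$. With $C$ depending also on $\rho$, it applies to every convex program of order $\rho$ with at most $n+k$ variables that generates this function on a neighborhood of the origin.

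In particular,

$$M_{n,k}(m,N)=(1+o(1))\,\kappa N^b\qquad\text{if } N\to\infty \text{ and } m/\log N\to\infty. \tag{4}$$

Moreover, for every $\varepsilon>0$ there is a fixed $m$ such that $M_{n,k}(m,N)\ge N^{b-\varepsilon}$ for all large $N$. The proof is completed in Section II-D, after the necessary lemmas.

### A. Separable Programs and Matrix Factorizations

Let $A\in\mathbb R^{n\times s}$ be nonzero. A *$d$-factorization* of $A$ is an identity $A=TW$ in which $W\ge0$ has at most $d$ rows. Assume that one exists; this is always the case if $d>\operatorname{rank}A$ [11, Cor. 1].

Let $b(A,d)$ be the least $b$ for which some $d$-factorization has all rows of $W$ of weight at most $b$. Among these factorizations, let $\kappa(A,d)$ be the least number of rows of weight exactly $b$. Both numbers are positive.

**Lemma 2 (Separable programs):** Let $b=b(A,d)$ and $\kappa=\kappa(A,d)$. Let $\gamma=(\gamma_1,\dots,\gamma_s)$ consist of convex functions with at most $N$ pieces. Then $A\gamma$ is generated on $\mathbb R^m$ by a PLP with at most $d$ variables and at most $\kappa N^b+dN^{b-1}$ constraints.

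*Proof:* Take a factorization attaining $b$ and $\kappa$, and minimize $\sum_l z_l$ subject to $z\ge W\gamma(p)$. Since $W\ge0$, a row of weight $w$ expands into at most $N^w$ linear inequalities. The unique minimizer is $W\gamma(p)$, and its image under $T$ is $A\gamma(p)$. ■

The members of $\mathcal D(m,n,N)$ are the functions $A\gamma$ with $A=[\,I_n\ \ {-I_n}\,]$. The construction of [1] corresponds to $W=I_{2n}$.

**Lemma 3 (Factorizations of differences):** For $A=[\,I_n\ \ {-I_n}\,]$ and $d=n+k$ with $k\ge1$, the numbers $b(A,d)$ and $\kappa(A,d)$ are given by (3).

*Proof:* Let $b=\lceil n/k\rceil$ and $\tau=n-k(b-1)$, so that $1\le\tau\le k$. Label the columns of $A$ by $\gamma_1,\dots,\gamma_n,\eta_1,\dots,\eta_n$.

Split $[n]$ into $\tau$ groups of size $b$ and $k-\tau$ groups of size $b-1$. For each nonempty group $\mathcal G$, take the rows representing

$$\sum_{j\in\mathcal G}\eta_j\qquad\text{and}\qquad \gamma_i+\sum_{j\in\mathcal G\setminus\{i\}}\eta_j\quad(i\in\mathcal G). \tag{5}$$

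Every $\gamma_i-\eta_i$ is a difference of two of them. There are at most $n+k$ rows, all of weight at most $b$, and exactly $(b+1)\tau$ have weight $b$.

Conversely, consider any $(n+k)$-factorization. The row space $U$ of $W$ contains $D=\{(x,-x):x\in\mathbb R^n\}$, which is the kernel of $\Sigma(x,y)=x+y$. Hence $\dim\Sigma(U)=\dim U-n\le k$.

Say that a row $w$ *touches* $i$ if it is nonzero in column $i$ or in column $n+i$. Because $w\ge0$, this is equivalent to $\Sigma(w)_i\ne0$. Every $i$ is touched by some row, since $D\subseteq U$. It follows that any rows whose images span $\Sigma(U)$ together touch all of $[n]$. Thus some row has weight at least $\lceil n/k\rceil=b$.

Now suppose that all weights are at most $b$. Call a row heavy if its weight is $b$, and light otherwise. Let $U_1$ be the span of the light rows. Choose $k_1$ light rows whose images form a basis of $\Sigma(U_1)$, and extend this to a basis of $\Sigma(U)$ using $k_2$ heavy rows. Then $k_1+k_2\le k$ and

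$$n\le k_1(b-1)+k_2b\le k(b-1)+k_2.$$

So $k_2\ge\tau$ and $k_1\le k-\tau$. All light rows together touch at most $k_1(b-1)$ indices, which gives $\dim(U_1\cap D)\le k_1(b-1)$. The number of heavy rows is therefore at least

$$\begin{aligned}\dim U-\dim U_1&\ge (n+k_1+k_2)-\bigl(k_1+k_1(b-1)\bigr)\\&\ge n+\tau-(k-\tau)(b-1)=(b+1)\tau. \qquad ■\end{aligned}$$

Theorem 1 will follow once we show that Lemma 2 is essentially optimal. We prove this for every matrix $A$.

**Theorem 4 (Optimality of separable programs):** Fix a nonzero $A\in\mathbb R^{n\times s}$ that has a $d$-factorization, and fix $\rho\ge0$. Put $b=b(A,d)$, $\kappa=\kappa(A,d)$ and $\bar m=\min\{m,N^{1/(2b+2)}\}$.

There is a constant $C=C(A,d,\rho)$ such that, for all $m,N\ge C$, there are explicit convex functions $\gamma_1,\dots,\gamma_s$ on $\mathbb R^m$ with at most $N$ pieces and the following property. Every convex program of order $\rho$ with at most $d$ variables that generates $A\gamma$ on a neighborhood of the origin has at least $\kappa N^{b-C/\bar m}$ constraints.

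### B. Local Properties of Generating Programs

We use Hoffman's bound [15]. For every matrix $F$ there is a constant $H>0$ such that, for every $g$ for which $\{y:Fy\le g\}$ is nonempty, the distance from any $z$ to this set is at most $H\|\max\{Fz-g,0\}\|$.

Let $\mathcal I(p)\subseteq[M]$ denote the set of constraints active at $\hat f(p)$.

**Lemma 5 (Active sets):** Suppose that (2) generates $f$ on an open set $\Omega$.

(a) Every $p\in\Omega$ has a neighborhood whose points $p'$ satisfy $\mathcal I(p')\subseteq\mathcal I(p)$.

(b) If $p\in\Omega$, $Ev=0$ and $G_{\mathcal I(p)}v=0$, then $f(p+\epsilon v)=f(p)$ for all sufficiently small $|\epsilon|$.

(c) Let $\mathcal L$ be a linear subspace, and let $O\subseteq\mathcal L\cap\Omega$ be nonempty and open in $\mathcal L$. Then some $p\in O$ satisfies $G_{\mathcal I(p)}\mathcal L\subseteq\operatorname{range}F_{\mathcal I(p)}$.

*Proof:* (a) It suffices to show that $\hat f$ is continuous. Let $p_\nu\to p$ and $z=\hat f(p)$. By Hoffman's bound there are points $z_\nu\to z$ with $z_\nu$ feasible for $p_\nu$.

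Suppose that $\|\hat f(p_\nu)-z\|\ge\delta>0$ along a subsequence. For large $\nu$, the segment from $z_\nu$ to $\hat f(p_\nu)$ contains a point $y_\nu$ with $\|y_\nu-z\|=\delta$. This point is feasible for $p_\nu$, and $J(y_\nu,Ep_\nu)\le J(z_\nu,Ep_\nu)$ by convexity. A limit point of the $y_\nu$ is then a second minimizer at $p$, a contradiction.

(b) For small $|\epsilon|$, the programs at $p$ and $p+\epsilon v$ have the same cost, and the same feasible points in a ball around $\hat f(p)$. So $\hat f(p)$ is a local minimizer at $p+\epsilon v$, and by convexity a global one. Both arguments of $\Phi$ are therefore unchanged.

(c) For $I\subseteq[M]$, the set $\mathcal L_I=\{p\in\mathcal L:h_I+G_Ip\in\operatorname{range}F_I\}$ is empty or an affine subspace. Choose $p\in O$ outside the finitely many $\mathcal L_I$ that differ from $\mathcal L$. Since $p\in\mathcal L_{\mathcal I(p)}$, we have $\mathcal L_{\mathcal I(p)}=\mathcal L$. Taking differences gives the claim. ■

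### C. The Hard Functions

Fix $A,d,\rho,b,\kappa$ as in Theorem 4, and define the constants

$$q=2bd+2,\qquad \omega=(b+1)q+bd+(d+\rho)(s+bd).$$

Let $r$ be an integer with

$$2\omega\le r\le N^{1/(2b+2)}. \tag{6}$$

The parameter is an $s$-tuple $p=(p_1,\dots,p_s)$ of real univariate polynomials of degree at most $2r$. These tuples form a space $\mathcal P$ of dimension $s(2r+1)$. Define

$$\gamma_i(p)=\max_{a\in[N]}p_i(a),\qquad f=A\gamma. \tag{7}$$

Each $\gamma_i$ is a maximum of $N$ linear functions of $p$.

A *site* is a pair $\sigma=(i,a)\in[s]\times[N]$, and $i$ is its *block*. We write $p(\sigma)=p_i(a)$. A *transversal* is a set consisting of one site from each block.

Call a linear functional on $\mathcal P$ *short* if it is a linear combination of evaluations $p\mapsto p(\sigma)$ at no more than $r$ sites in each block. By Lagrange interpolation, evaluations at up to $2r+1$ sites per block are linearly independent. A short functional $R$ therefore has exactly one such representation. We write $\operatorname{supp}R$ for the set of sites with a nonzero coefficient in it.

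Now fix a program (2) with at most $d$ variables and with $M$ constraints that generates $f$ on an open set $\Omega\ni0$. For every $B\subseteq[M]$ such that $F_B$ has independent rows, fix a matrix $L_B$ with $F_BL_B=G_B$, taking $L_\emptyset=0$. Put

$$R^B_j=F_jL_B-G_j.$$

In the variable $\zeta=z-L_Bp$, the $j$th constraint reads

$$F_j\zeta+R_j^Bp\le h_j. \tag{8}$$

A *label* is a pair $\lambda=(B,Q)$, where $B$ is as above, $Q\subseteq[M]$, $|Q|\le q$, and $R_j^B$ is short for every $j\in Q$. Its *core* is

$$K(\lambda)=\bigcup_{j\in Q}\operatorname{supp}R^B_j.$$

There are at most $(M+1)^{d+q}$ labels.

A transversal $\pi$ is *rich* for $\lambda$ if there are at least $\kappa$ indices $j\in[M]$ such that $R^B_j$ is short and $\operatorname{supp}R^B_j\setminus K(\lambda)$ is a $b$-element subset of $\pi$.

The next lemma is the main step. It finds a single label for which all but boundedly many of $r$ given transversals are rich.

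**Lemma 6 (A common label):** Let $\pi_1,\dots,\pi_r$ be pairwise disjoint transversals with union $S$. Suppose that every core contained in $S$ has fewer than $(b+1)q$ elements. Then there is a label for which at least $r-\omega$ of these transversals are rich.

*Proof:* For each $\sigma\in S$, choose $v_\sigma\in\mathcal P$ with value $1$ at $\sigma$ and value $0$ at the other sites of $S$. All parameters below are chosen in the open set

$$\Omega'=\{p\in\Omega: p(\sigma)<0\text{ for all sites }\sigma\notin S\}.$$

*Step 1: Making the active constraints sparse.* Let $\mathcal L$ be the subspace of parameters vanishing on $S$. It meets $\Omega'$, as one sees by taking

$$p_i(t)=-\epsilon\prod_{a:(i,a)\in S}(t-a)^2$$

with $\epsilon>0$ small. Apply Lemma 5(c) to $\mathcal L\cap\Omega'$ to obtain a point $p^0$. Put $I_0=\mathcal I(p^0)$, and let $B\subseteq I_0$ index a basis of the row space of $F_{I_0}$. Write $R_j=R_j^B$.

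For $v\in\mathcal L$ there is a $y$ with $G_{I_0}v=F_{I_0}y$. Then $F_B(L_Bv-y)=0$, so

$$R_jv=F_j(L_Bv-y)=0\qquad(j\in I_0).$$

A functional vanishing on $\mathcal L$ is a combination of evaluations on $S$. Thus $R_j$ is short for each $j\in I_0$, its support lies in $S$, and its coefficient at $\sigma\in S$ is $R_jv_\sigma$.

Start with $Q=\emptyset$. As long as some $j\in I_0$ has more than $b$ sites of its support outside the current core, add $j$ to $Q$. Each addition enlarges the core by at least $b+1$ sites of $S$. By the hypothesis, the process stops after fewer than $q$ additions. We obtain a label $\lambda=(B,Q)$ whose core $K$ satisfies $|K|<(b+1)q$ and

$$|\operatorname{supp}R_j\setminus K|\le b\qquad(j\in I_0). \tag{9}$$

*Step 2: Making the coefficients nonnegative.* We construct points $p^1,p^2,\dots$ as follows. Given $p^{t-1}$, look for

$$j_t\in\mathcal I(p^{t-1}),\qquad \sigma_t\in S\setminus(K\cup\{\sigma_1,\dots,\sigma_{t-1}\})$$

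with $R_{j_t}v_{\sigma_t}<0$. If there is no such pair, stop. Otherwise put $p^t=p^{t-1}-\epsilon_tv_{\sigma_t}$. By Lemma 5(a), we can take $\epsilon_t>0$ so small that $p^t\in\Omega'$ and $\mathcal I(p^t)\subseteq\mathcal I(p^{t-1})$.

Let $\ell$ be the number of steps. We claim that $\ell\le bd$. Put $\zeta(p)=\hat f(p)-L_Bp$ and $\Delta_t=\zeta(p^t)-\zeta(p^{t-1})$. By (8),

$$F_j\Delta_t\le\epsilon_tR_jv_{\sigma_t}\qquad(j\in\mathcal I(p^{t-1})),$$

with equality when $j\in\mathcal I(p^t)$.

Consider the $\ell\times\ell$ matrix $Z_{ut}=F_{j_u}\Delta_t$. It has rank at most $d$, and its diagonal entries are negative. For $u>t$ we have $j_u\in\mathcal I(p^t)$, so $Z_{ut}=\epsilon_tR_{j_u}v_{\sigma_t}$. The sites $\sigma_t$ are distinct and lie outside $K$, and $\sigma_u\in\operatorname{supp}R_{j_u}$. By (9), each row of $Z$ therefore has at most $b-1$ nonzero entries to the left of the diagonal.

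Select the largest index, discard the smaller indices at which its row is nonzero, and repeat with the remaining indices. This selects at least $\ell/b$ indices. The corresponding principal submatrix is triangular with nonzero diagonal, so $\ell/b\le d$, as claimed.

Put $\bar p=p^\ell$ and $S_1=S\setminus(K\cup\{\sigma_1,\dots,\sigma_\ell\})$. Then $\bar p$ vanishes on $S_1$ and is nonpositive at every site. By the stopping rule,

$$R_jv_\sigma\ge0\qquad(j\in\mathcal I(\bar p),\ \sigma\in S_1). \tag{10}$$

*Step 3: Preparing to cancel $E$ and $L_B$.* The linear map $\Lambda v=(Ev,L_Bv)$ has rank at most $d+\rho$. Consider the span of the vectors $\Lambda v_\sigma$, $\sigma\in S_1$. As long as deleting at most $s+bd$ sites lowers the dimension of this span, delete them. This happens at most $d+\rho$ times.

The remaining set $S_2\subseteq S_1$ satisfies $|S\setminus S_2|\le\omega$, and

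$$\operatorname{span}\{\Lambda v_\sigma:\sigma\in S_2\setminus X\}=\operatorname{span}\{\Lambda v_\sigma:\sigma\in S_2\}\quad\text{whenever }|X|\le s+bd. \tag{11}$$

Since the given transversals are disjoint, at least $r-\omega$ of them lie in $S_2$. It remains to show that each of these is rich for $\lambda$.

*Step 4: Extracting a factorization.* Let $\pi=\{\xi_1,\dots,\xi_s\}\subseteq S_2$, with $\xi_i$ in block $i$. For small $\epsilon>0$, the parameter $\bar p+\epsilon\sum_iv_{\xi_i}$ is positive on $\pi$ and nonpositive at all other sites. By Lemma 5(a), for small enough $\epsilon$ it has an open neighborhood $O\subseteq\Omega'$ on which

$$\mathcal I(p)\subseteq\mathcal I(\bar p),\qquad f(p)=A\,(p(\xi_1),\dots,p(\xi_s))^\top. \tag{12}$$

Lemma 5(c), applied with $\mathcal L=\mathcal P$, gives $p^*\in O$ such that $G_{\mathcal I(p^*)}$ has rank at most $d$. Let $B^*\subseteq\mathcal I(p^*)$ index a basis of its row space, and define

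$$W=(R_jv_{\xi_i})_{j\in B^*,\ i\in[s]}.$$

This matrix has at most $d$ rows. It is nonnegative by (10), and its rows have weight at most $b$ by (9).

We show that $\ker W\subseteq\ker A$. Let $W\alpha=0$ and put

$$X=\pi\cup\bigcup_{j\in B^*}(\operatorname{supp}R_j\setminus K).$$

Then $|X|\le s+bd$. By (11), there is a combination $v'$ of the vectors $v_\sigma$, $\sigma\in S_2\setminus X$, such that $v=\sum_i\alpha_iv_{\xi_i}+v'$ satisfies $Ev=0$ and $L_Bv=0$.

The set $S_2\setminus X$ is disjoint from $\pi$ and from $\operatorname{supp}R_j$ for every $j\in B^*$. Hence $v(\xi_i)=\alpha_i$ for all $i$, and

$$G_jv=F_jL_Bv-R_jv=-(W\alpha)_j=0\qquad(j\in B^*).$$

Thus $G_{\mathcal I(p^*)}v=0$. Lemma 5(b) and (12) now give $A\alpha=0$.

Consequently $A=TW$ for some $T$. By the definition of $\kappa$, at least $\kappa$ rows of $W$ have weight exactly $b$. For each corresponding $j$, the set $\operatorname{supp}R_j\setminus K$ contains $b$ sites of $\pi$, and by (9) it contains no others. So $\pi$ is rich for $\lambda$. ■

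### D. Proofs of Theorems 4 and 1

*Proof of Theorem 4:* First consider the function (7) on $\mathcal P$, with $r$ satisfying (6). We may assume that

$$\theta:=\frac{M}{\kappa N^b}<1.$$

The number of labels is then at most $\Gamma=(\kappa N^b)^{d+q}$. The labels and their cores are fixed with the program, before any random choice is made.

Draw $r$ transversals independently and uniformly, and let $S$ be their union. The probability that two of them intersect is at most $sr^2/N\le sN^{-1/2}$.

A fixed set $K$ of sites lies in $S$ with probability at most $(r/N)^{|K|}$. Indeed, there are $r^{|K|}$ ways to assign its sites to the transversals, and each assignment occurs with probability at most $N^{-|K|}$. The probability that $S$ contains a core with at least $(b+1)q$ elements is therefore at most

$$\Gamma\,(r/N)^{(b+1)q}\le\kappa^{d+q}N^{bd-q/2}=\kappa^{d+q}/N,$$

where we used $r^{b+1}\le N^{1/2}$. So for $N$ larger than a constant, the hypotheses of Lemma 6 hold with probability at least $1/2$.

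Now fix a label. A given set of $b$ sites lies in a random transversal with probability at most $N^{-b}$. By Markov's inequality, a random transversal is rich for this label with probability at most $\theta$. Lemma 6, independence and a union bound over the labels give

$$\frac12\le\Gamma\binom r\omega\theta^{\,r-\omega}\le\Gamma N^\omega\theta^{\,r/2}.$$

For $N\ge\max\{2,\kappa\}$, it follows that

$$M\ge\kappa N^{\,b-C_1/r},\qquad C_1=2\bigl((b+1)(d+q)+\omega+1\bigr). \tag{13}$$

Finally, given $m$, take $r=\lfloor\bar m/(3s)\rfloor$. If $m$ and $N$ exceed a suitable constant, then (6) holds, $s(2r+1)\le m$, and $r\ge\bar m/(6s)$. Regard (7) as a function on $\mathbb R^m$ that ignores the surplus parameters. Any program generating it restricts to a program on $\mathcal P$ when these parameters are set to zero. The theorem follows from (13) with a sufficiently large $C\ge6sC_1$. ■

*Proof of Theorem 1:* Take $A=[\,I_n\ \ {-I_n}\,]$ and $d=n+k$. Lemma 3 identifies $b$ and $\kappa$. Lemma 2 gives the upper bound, and Theorem 4 gives the lower bound. ■

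The lower bound also covers PLPs whose optimal sets are nonempty and are mapped by $T$ to the single point $f(p)$. To see this, let $V(p)$ be the optimal value. By Hoffman's bound, every feasible $z$ lies within distance $H(c^\top z-V(p))$ of the optimal set, with $H$ independent of $p$. For $0<\epsilon<1/H$, the strictly convex cost $c^\top z+\epsilon\sqrt{1+\|z\|^2}$ therefore has a unique minimizer, which lies in that set. This gives a generating program of order $0$ with the same constraints.

### E. A Bound for All Dimensions

Theorem 1 treats $n$ and $k$ as fixed and requires $m$ to be large. For linear costs, a simpler argument gives the exponent $n/k$ with $m=n$ and no further restriction. It is in the spirit of the hiding sets of [16] and the midpoint argument of [17].

Let $\operatorname{sat}(t)=\max\{t,-1\}-\max\{t-1,0\}$, and define the staircase

$$\chi(t)=\sum_{l=1}^{N-1}\operatorname{sat}(t-4l+2).$$

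It is a difference of two convex functions with $N-1$ breakpoints each. Hence $g(p)=(\chi(p_1),\dots,\chi(p_n))$, where now $p\in\mathbb R^n$, belongs to $\mathcal D(n,n,N)$.

**Proposition 7 (Staircases):** Let $n,k\ge1$ and $N\ge2$. If a PLP with $n+k$ variables and $M$ constraints generates $g$ on $[0,4(N-1)]^n$ in the sense of Definition 1, then

$$\sum_{i=0}^k\binom Mi\ge N^n,\qquad\text{and hence}\qquad M\ge\frac k{\mathrm e}\,N^{n/k}.$$

*Proof:* We have $\chi(2a)=a-N+1$ for all integers $0\le a\le2N-2$. So any two distinct points $p,p'$ of the grid $\{0,4,\dots,4(N-1)\}^n$ satisfy

$$g(p)\ne g(p'),\qquad g\Bigl(\frac{p+p'}2\Bigr)=\frac{g(p)+g(p')}2. \tag{14}$$

Moreover, $g$ is constant near every grid point.

The values of $g$ span $\mathbb R^n$, so $\dim\ker T=k$. At a grid point $p$, the vector $-c^\top$ is a nonnegative combination of the active rows of $F$. Restrict these functionals to $\ker T$ and apply Carathéodory's theorem. This gives $B(p)\subseteq\mathcal I(p)$ with $|B(p)|\le k$, and numbers $\mu_j\ge0$, such that

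$$c^\top y=-\sum_{j\in B(p)}\mu_jF_jy\qquad(y\in\ker T).$$

Suppose that $B(p)=B(p')$ for distinct grid points. Let $\bar p=(p+p')/2$ and $\bar z=(\hat f(p)+\hat f(p'))/2$. Then $\bar z$ is feasible for $\bar p$, and the constraints in $B(p)$ are active there. The vector $y=\hat f(\bar p)-\bar z$ lies in $\ker T$ by (14) and satisfies $F_{B(p)}y\le0$. Hence $c^\top y\ge0$, so $\bar z$ is optimal.

The convex value function thus agrees with its chord at the midpoint of $[p,p']$, and therefore on the whole segment. By uniqueness, $\hat f$ is affine on this segment, and so is $g$. This is impossible, since $g$ is constant near $p$ and $g(p)\ne g(p')$.

The $N^n$ sets $B(p)$ are therefore distinct, which proves the first inequality. Uniqueness of the minimizer forces $M\ge n+k$, so the sum is at most $(\mathrm eM/k)^k$. ■

Together with Lemmas 2 and 3, this shows that $M_{n,k}(m,N)=\Theta(N^{n/k})$ for every $m\ge n$ when $n,k$ are fixed and $k$ divides $n$. For $n\ge2$, it also shows that a number of constraints linear in $N$ requires $2n$ variables already when $m=n$.

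### F. Application to Control Systems

In [1], a PWA system is modeled by a PLP that generates its transition map. The optimality conditions then give a complementarity model with one complementary pair per constraint. Consider the saturated integrators

$$x_i^+=\operatorname{sat}(x_i+u_i),\qquad x,u\in[-1,1]^n.$$

The model of [1] has $2n$ variables and $4n$ constraints.

Restricting to $x=u$ and changing the parameter affinely gives the function of Proposition 7 with $N=2$. Every PLP model with $n+1$ variables therefore has at least $2^n-1$ constraints, however it is constructed.

More generally, for $1\le k\le n$, a PLP model with $n+k$ variables needs at least $(k/\mathrm e)2^{n/k}$ constraints. The rows (5) give one with at most $(n+k)2^{\lceil n/k\rceil}$. In this range, models of size polynomial in $n$ exist exactly when $k=\Omega(n/\log n)$.

This example depends on the cost being linear, since projection onto a box is a small quadratic program. Theorem 1 shows that quadratic costs give no such saving in the worst case.

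## III. Examples

### A. Two Outputs

Let $f=(\gamma_1-\eta_1,\ \gamma_2-\eta_2)$, where each convex function has $N$ pieces. The program of [1] has four variables and $4N$ constraints. With three variables, (5) gives

$$\begin{aligned}\min_z\quad&z_1+z_2+z_3\\ \text{s.t.}\quad&z_1\ge\eta_1(p)+\eta_2(p),\\&z_2\ge\gamma_1(p)+\eta_2(p),\\&z_3\ge\eta_1(p)+\gamma_2(p),\end{aligned}$$

and $f=(z_2-z_1,\ z_3-z_1)$ at the minimizer. Each of the three inequalities expands into $N^2$ linear ones.

For the functions (7), in the regime of (4), no convex program of fixed order with three variables can reduce the total $3N^2$ by a constant factor. This remains true with a nonlinear output map.

### B. Six Outputs

For $n=6$, the asymptotic worst-case values (4) are as follows.

| Variables | 7 | 8 | 9 | 10 | 11 | 12, or any larger fixed number |
|---|---|---|---|---|---|---|
| Constraints | $7N^6$ | $8N^3$ | $9N^2$ | $6N^2$ | $3N^2$ | $12N$ |

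Seven variables is the number used by convex liftings [5]. The last entry is attained by the construction of [1].

## IV. Conclusion and Outlook

For fixed numbers of outputs and variables, and with $m/\log N\to\infty$, we have determined the worst-case number of constraints of an extended inverse PLP up to a factor $1+o(1)$. In this regime the construction of [1] is asymptotically optimal in two respects. No fixed number of additional variables lowers its leading term, and for $n\ge2$ removing one variable makes its size quadratic. At every intermediate dimension a separable linear program is asymptotically optimal, even when convex quadratic costs and nonlinear output maps are allowed.

For fixed $m$, Theorem 1 loses $C/m$ in the exponent. Proposition 7 removes this loss for PLPs when $k$ divides $n$ and $m\ge n$. We do not know whether it can be removed in the remaining cases with $k<n$, the first of which is three outputs and five variables.
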